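# On the Size Limits and Training Sets Needed by Genetic Programming for Evolving Boolean Conjunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lissovoi and Oliveto (2019) proved that RLS-GP evolves a conjunction of $m$ out of $n$ variables to error $\varepsilon=n^{-c}$ if its trees are limited to logarithmic size and $\Omega(n\varepsilon^{-5})$ uniformly random rows are sampled in each iteration. They asked whether the limit is necessary, and whether bloat control can replace it. We answer both questions and determine how far the training set can be reduced. We assume the function set $\{AND\}$, non-strict selection and fresh training sets of polynomial size $s$.

Let $m\to\infty$ with $m=O(\log n)$. With high probability, RLS-GP and the $(1+1)$ GP need at least $n^{(2-o(1))m}$ iterations to find the target without bloat control, and at least $n^{(1-o(1))m}$ with lexicographic parsimony pressure alone. With a fixed limit of $T$ leaves, $m\le T=O(\log n)$, their expected runtime is polynomial if and only if $s=\Omega(2^T4^m\log n)$. We also find the leading term of the runtime exponent below this threshold.

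For reaching error $\varepsilon=o(1)$ on all conjunctions in polynomial time, where $1/\varepsilon\le\mathrm{poly}(n)$, we show that $\Theta(\varepsilon^{-3}\log n)$ rows are necessary and sufficient under the best fixed limit. For RLS-GP, linear parsimony pressure can replace the limit, and a growing limit reduces the training set to $O(\varepsilon^{-2}\log n)$ rows. No size-based bloat control achieves a smaller order.

## 1. Introduction

A genetic programming (GP) system is rarely told which of its inputs matter, and it can rarely test a program on all of them. The $\mathrm{AND}_{n,m}$ problem with a dynamic training set is a simple model with both difficulties. The target is a conjunction of $m$ unknown variables out of $n$, and programs are compared on $s$ rows of the truth table, drawn afresh in each iteration.

Lissovoi and Oliveto (2019, Theorem 24) showed that RLS-GP reaches error $n^{-c}$ on this problem in polynomial time, given a limit of $1.25c\log_2 n$ leaves and $s=\Omega(n^{5c+1})$. They left open whether the limit can be dropped or exchanged for another form of bloat control. They also left open the runtime of the $(1+1)$ GP in this setting.

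To our knowledge, later work has not addressed these questions. The line of research begun by Mambrini and Oliveto (1616 being its founding analysis of Boolean targets, see the references for 2016) has since moved to larger function sets (Doerr, Lissovoi, & Oliveto, 2023) and to Cartesian GP (Dang, Kalkreuth, & Opris, 2026), with targets that use all $n$ variables. Lexicographic parsimony pressure has been analysed on structural problems with noise-free fitness, where it can be efficient (Doerr, Kötzing, Lagodzinski, & Lengler, 2017) or harmful (Kötzing, Lagodzinski, Lengler, & Melnichenko, 2018). In evolvability theory, upper bounds are known for purpose-built algorithms that combine a logarithmic length limit with a selection tolerance (Valiant, 2009; Diochnos & Turán, 2009; Kanade, Valiant, & Vaughan, 2010; Diochnos, 2021).

We show that the size limit and the training set size are tied by a single quantity. For polynomial $s$ and $m=O(\log n)$, let
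$$R(T)=\min\left\{m,\ \frac12\log_2\frac{2^T4^m\log_2 n}{s}\right\},\qquad R(\infty)=m. \tag{1}$$
With a limit of $T$ leaves, $m\le T=O(\log n)$, both algorithms find the target in expected polynomial time if $R(T)$ is bounded above. If $R(T)\to\infty$, they take $n^{(1\pm o(1))R(T)}$ iterations with high probability. For example, take $m=\lfloor\log_2 n\rfloor$ and $s=n^5$. A limit of $2.9\log_2 n$ gives polynomial time, while a limit of $3.1\log_2 n$ gives time $n^{\Theta(\log n)}$. With no bloat control and $m\to\infty$, the runtime is at least $n^{(2-o(1))m}$, almost the square of the cost of trying every conjunction of $m$ variables.

The cause is that wrong variables initially improve fitness, so the tree fills up with them. Each one halves the number of rows on which parent and offspring disagree. Eventually selection can no longer protect a correct variable for the time it takes to find the next one. The main difficulty in the proofs is to exclude help from large trees, which may contain every correct variable and later shrink. We handle this with a potential that inspects a random sample of the leaves.

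For errors $\varepsilon=o(1)$ that are at most polynomially small, the results give the optimal order of the training set size. It is $\varepsilon^{-3}\log n$ under a fixed limit, so the bound $n^{5c+1}$ can be lowered to $n^{3c}\log n$ and no further. Over all size-based bloat control mechanisms, the optimum for RLS-GP is $\varepsilon^{-2}\log n$.

Section 2 defines the algorithms and collects our tools. Section 3 proves the lower bounds, and Section 4 matches them for fixed logarithmic limits. Section 5 treats the training set size and alternatives to a fixed limit. Section 6 summarises the results.

## 2. Preliminaries

We write $\log$ for $\log_2$. *With high probability* (whp) means with probability $1-o(1)$. Throughout, $s\le\mathrm{poly}(n)$ and $n$ is sufficiently large.

The target is the conjunction of a set $M$ of $m\ge1$ *correct* variables. The other variables among $x_1,\dots,x_n$ are *wrong*. A program is a binary tree of AND nodes with variables at its leaves. An HVL-Prime sub-operation does one of the following, each with probability $1/3$:

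- insert a leaf carrying a uniformly random variable;
- delete a uniformly random leaf;
- substitute a uniformly random variable at a uniformly random leaf.

The empty tree computes the constant true, and every sub-operation acts on it as an insertion.

A run starts from the empty tree $X_0$. Iteration $t$ creates an offspring $Y$ by applying $\ell$ sub-operations to $X_t$. For RLS-GP, $\ell=1$, and for the $(1+1)$ GP, $\ell=1+\mathrm{Poisson}(1)$. Then $s$ rows are drawn independently and uniformly. Let $Z$ be the number of these rows on which $Y$ errs, minus the number on which $X_t$ errs.

For a tree, $k$ denotes its number of leaves (its *size*), $d$ its number of distinct variables, and $j$ the number of correct variables it lacks. Primes refer to the offspring. A variable is *new* if it is absent from the tree. A leaf is a *duplicate* if its variable also occurs at another leaf. A tree is *exact* if it computes the target, and $\tau$ is the first time at which $X_t$ is exact.

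**Definition 1.** *A size-based bloat control fixes, before each iteration, a threshold $\theta(k')\in[-\infty,\infty]$ for each size $k'$, with $\theta(k)=0$ for the parent's size $k$. The thresholds may depend on the entire past of the run. The offspring replaces the parent if and only if $Z\le\theta(k')$.*

We use the following instances.

- *No bloat control:* $\theta\equiv0$.
- *Size limit $T$:* $\theta(k')=-\infty$ for $k'>T$, and $0$ otherwise. We allow $T=\infty$.
- *Lexicographic parsimony pressure* (Luke & Panait, 2002) with limit $T$: the same, except that $\theta(k')=-1$ for $k<k'\le T$.
- *Linear parsimony pressure* of weight $\alpha$: $\theta(k')=\alpha s(k-k')$.

The *error* of a tree is the probability that it differs from the target on a uniform row. For trees $X$ and $Y$, let $\delta=\mathrm{error}(Y)-\mathrm{error}(X)$, and let $q$ be the probability that $X$ and $Y$ differ. Formula (2) below is Proposition 18 of Lissovoi and Oliveto (2019) in our notation.

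**Proposition 2.** *Every tree satisfies*
$$\mathrm{error}(X)=2^{-m}+2^{-d}(1-2^{1-j}). \tag{2}$$
*A tree that is not exact has error at least $2^{-m-1}$. Changing the set of variables has the following effects.*

*(a) Adding a new variable gives $\delta=-2^{-d-1}$ if it is correct, and $\delta=-2^{-d-1}(1-2^{1-j})$ if it is wrong.*

*(b) Removing a variable gives $q=2^{-d}$, with $\delta=2^{-d}$ if it is correct, and $\delta=2^{-d}(1-2^{1-j})$ if it is wrong.*

*(c) Exchanging a correct variable for a new wrong one gives $q=2^{-d}$ and $\delta=2^{-d-j}$.*

*Proof.* The tree is true with probability $2^{-d}$, the target with probability $2^{-m}$, and both with probability $2^{-d-j}$. This gives (2), from which the error bound and the values of $\delta$ follow. The same calculation for two trees gives $q$. □

### 2.1 Runtime Analysis Tools

The variable $Z$ is a sum of $s$ independent terms in $\{-1,0,1\}$, each with mean $\delta$. Hoeffding's (1963) inequality gives
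$$\Pr(|Z/s-\delta|\ge x)\le2e^{-sx^2/2}. \tag{3}$$

The *lazy walk* starts at $0$ and takes independent uniform steps in $\{-1,0,1\}$. It reaches $h\ge1$ before $-1$ with probability $1/(h+1)$, and reaches one of these two values in $3h/2$ expected steps. It stays non-negative for $t$ steps with probability $\Omega(t^{-1/2})$ (Feller, 1968).

We also need bounds that account for how rarely two trees disagree. Their proof is the standard Hellinger affinity argument from hypothesis testing (see Tsybakov, 2009).

**Lemma 3.** *For any two trees:*

*(a) if $\delta\le0$, then $\Pr(Z\le0)\ge1/2$;*

*(b) if $\delta>0$, then $\Pr(Z\le0)\le\exp(-s\delta^2/(2q))$;*

*(c) if $\delta>0$ and $\delta^2/q\le1/2$, then $\Pr(Z\le0)\ge\frac14\exp(-4s\delta^2/q)$.*

*Proof.* A term of $Z$ equals $\pm1$ with probability $p_\pm=(q\pm\delta)/2$. In (a), each non-zero term is negative with probability at least $1/2$, and the claim follows.

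Let $P$ be the law of the vector of terms, and $Q$ its law with all signs reversed. The measure $\sqrt{PQ}$ has total mass $B^s$, where $1-B=(\sqrt{p_+}-\sqrt{p_-})^2$ lies between $\delta^2/(2q)$ and $\delta^2/q$. For $\delta>0$ we have $P\le Q$ on $\{Z\le0\}$. Hence $P(Z\le0)\le B^s$, which proves (b).

By symmetry, $\sqrt{PQ}$ gives mass at least $B^s/2$ to $\{Z\le0\}$. By the Cauchy–Schwarz inequality, this mass is at most $\sqrt{P(Z\le0)}$. Part (c) follows since $1-x\ge e^{-2x}$ on $[0,1/2]$. □

**Lemma 4.** *For any two trees $X$ and $Y$, the probability that $Z\le0$ is at most*

*(a) $\exp(-s2^{-d'}/64)$, if $d'<d$ and $j'\ge3$;*

*(b) $\exp(-s2^{-d-2j}/4)$, if $j,j'\ge2$ and either $d'<d$, or $d'=d$ and $j'>j$;*

*(c) $\exp(-s2^{-d-2j}/2)$, if $j'>j$ and $Y$ arises from $X$ by one sub-operation.*

*Proof.* We apply Lemma 3(b). In (a) and (b), $q\le2^{1-d'}$. In (a), formula (2) gives $\delta\ge\frac34 2^{-d'}-2^{-d}\ge2^{-d'}/4$.

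In (b), we claim that $\delta\ge2^{-d'-j}$. For $d'=d$ this is immediate from (2). For $d'<d$ it follows from $\delta\ge2^{-d'-1}-2^{-d'-1}(1-2^{1-j})$.

In (c), a correct variable is removed or exchanged for a new wrong one. Thus $\delta^2/q\ge2^{-d-2j}$ by Proposition 2. □

## 3. Lower Bounds on $\mathrm{AND}_{n,m}$

All results in this section hold for both RLS-GP and the $(1+1)$ GP. We assume $m=O(\log n)$ and set
$$L=\lceil\log^3n\rceil,\qquad K=8L.$$
A tree is *small* if $k\le K$. For a set $D$ of variables, $c_D$ counts the leaves whose variable lies in $D$.

### 3.1 A Potential for Trees of Any Size

A *window* of a tree is a uniformly random set $W$ of $\min\{k,K\}$ of its leaves. Given a set $D$ of at most $2L$ variables, an integer $u\ge0$ and a number $A\ge2$, define
$$\Phi(X)=E_W\!\left[A^{\max\{0,\,c_D(W)-u\}}\right],\qquad \eta=2LA/n.$$
Exponential potentials are standard in negative drift analysis (Hajek, 1982; Oliveto & Witt, 2011). Following a fixed-size sample of a population of varying size is an idea from population genetics (Donnelly & Kurtz, 1999). Its benefit here is that shrinking a large tree at random leaves the expected potential unchanged.

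**Lemma 5.** *Let $Y$ arise from $X$ by one sub-operation of a given type, without selection. Then $E[\Phi(Y)]\le(1+\eta)\Phi(X)$. If $k>K$, a deletion gives $E[\Phi(Y)]=\Phi(X)$, while an insertion or a substitution gives*
$$E[\Phi(Y)]\le\Phi(X)+\frac K{k'}\left(\eta\,\Phi(X)-\frac{\Phi(X)-1}{2K}\right). \tag{4}$$

*Proof.* Call the quantity inside the expectation defining $\Phi$ the *weight* of $W$. Adding a leaf with a random variable multiplies the expected weight by at most $1+A|D|/n\le1+\eta$. Removing leaves never increases it. This proves the first claim for small $X$.

Now let $k>K$. After a deletion, a window of $Y$ is distributed as a window of $X$. After an insertion or substitution, the window of $Y$ contains the affected leaf with probability $K/k'$. If it does not, it is again distributed as a window of $X$. If it does, it is distributed as a window of $X$ in which a uniformly random leaf is replaced by a leaf with a random variable.

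If a window has weight $g>1$, removing a random leaf divides the weight by $A\ge2$ with probability at least $1/K$. So for every $g\ge1$, the expected weight after the replacement is at most
$$(1+\eta)\left(g-\frac{g-1}{2K}\right)\le g+\eta g-\frac{g-1}{2K}.$$
Averaging gives (4), which also implies the first claim. □

Fix integers $1\le r\le m-2$ and $0\le d_0\le\log s$. We call a tree

- *advanced* if it is small and $c_M\ge r$;
- *thin* if it is small, $1\le c_M<r$ and $d<d_0$;
- *degenerate* if it is not small and $d\le2L$.

An iteration is *irregular* if $\ell>L$, or if its parent has $d>2L$ and $Z\ne0$. Let $\sigma$ be the first time $t$ at which $X_t$ is advanced, thin or degenerate, or iteration $t-1$ was irregular. An exact tree is advanced or degenerate, so $\sigma\le\tau$.

**Lemma 6.** *Let*
$$\beta=\tfrac14\exp\left(-4s2^{-d_0}4^{r-m}\right),\qquad A=\frac{\beta n}{240KL},$$
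*and suppose that $A\ge2$. For any size-based bloat control and any $N\le n^{2m}$,*
$$\Pr(\tau\le N)\le(1+H)A^{-r}+\Pr(\sigma\le N,\ X_\sigma\text{ is thin})+o(1),$$
*where $H=E\big[\sum_{t<\min\{\sigma,N\}}1/(k(X_t)+1)\big]\le N$.*

*Proof.* If the parent has $d>2L$ and $\ell\le L$, then both trees have at least $L$ distinct variables, so $\Pr(Z\ne0)\le2s2^{-L}$. Also $\Pr(\ell>L)\le1/L!$. Since $N=2^{O(\log^2n)}$, whp none of the first $N$ iterations is irregular.

We use two kinds of potential:

1. $D=M$ and $u=0$, with $\beta$ and $A$ as in the statement;
2. any $D$ with $|D|=2L$ and $u=2L$, with $\beta$ replaced by $1/4$, so that $A=n/(960KL)\ge\sqrt n$.

For both kinds, $\eta=\beta/(120K)$ and
$$E[(1+\eta)^\ell]\le(1+\eta)e^\eta\le1+3\eta.$$
Both also have the following property.

(∗) *If $t<\sigma$, $X_t$ is small and $c_D(X_t)>u$, then there is a leaf with its variable in $D$ at which the substitution of any new wrong variable is accepted with probability at least $\beta$.*

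To prove (∗), note that $X_t$ is not advanced, so $j>m-r$. A substitution preserves the size, so it is accepted exactly when $Z\le0$. At a duplicate leaf, the substitution only adds a wrong variable. Then $\delta\le0$, and Lemma 3(a) applies. For the second kind of potential, $c_D>|D|$ guarantees such a leaf. For the first kind, it remains to treat a correct leaf that is not a duplicate. As $X_t$ is not thin, $d\ge d_0$. Proposition 2(c) gives $\delta^2/q=2^{-d-2j}\le2^{-d_0}4^{r-m}$, and Lemma 3(c) applies.

Let $\Phi_t=\Phi(X_t)$ if all earlier iterations were regular, and $\Phi_t=0$ otherwise. We claim that for $t<\sigma$, given the past and the current thresholds,
$$E[\Phi_{t+1}]-\Phi_t\le\frac1{k+1}. \tag{5}$$

*Case $k\le K$.* Suppose the mutation draws variables from $D$ exactly $I$ times. Then $\Phi_{t+1}\le A^I\Phi_t$, whatever selection does, and $E[A^I]\le1+3\eta$. If $c_D\le u$, then $\Phi_t=1$, and the drift is at most $3\eta\le1/(40K)$.

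If $c_D>u$, then by (∗), with probability at least $\frac1{3e}\cdot\frac1K\cdot\frac12\cdot\beta$, the iteration is a single accepted substitution that lowers $c_D$. On this event $I=0$ and the potential is at least halved. The drift is therefore at most $(3\eta-\beta/(12eK))\Phi_t\le0$.

For $k>K$, the parent has $d>2L$ because it is not degenerate. A regular iteration then has $Z=0$. To bound $\Phi_{t+1}$ from above, we may therefore count only outcomes with $\ell\le L$ and decide acceptance as if $Z=0$. Acceptance then depends only on the sequence of sub-operation types. Conditional on this sequence, Lemma 5 applies to each sub-operation in turn.

*Case $K<k\le2K$.* Each sequence gives expected potential at most $(1+\eta)^\ell\Phi_t$. A single substitution has probability at least $1/(3e)$ and is accepted. By (4), it gives at most $(1+\eta)\Phi_t-(\Phi_t-1)/(4K)$. The drift is thus at most
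$$3\eta\Phi_t-\frac{\Phi_t-1}{12eK}\le3\eta\le\frac1{40K}.$$

*Case $k>2K$.* All intermediate trees have more than $\max\{K,k/2\}$ leaves. Since $\eta\le1/(2K)$, each sub-operation adds at most $2K\eta/k\le1/(60k)$ in expectation. As $E[\ell]\le2$, the drift is at most $1/(30k)$. This completes the proof of (5).

Summing (5) gives $E[\Phi_{\min\{\sigma,N\}}]\le1+H$. An advanced tree has potential of the first kind at least $A^r$. By Markov's inequality, the probability that $\sigma\le N$, all earlier iterations are regular and $X_\sigma$ is advanced is at most $(1+H)A^{-r}$.

A degenerate tree has all its variables in some set $D$ of size $2L$. The corresponding potential of the second kind is at least $(\sqrt n)^{K-2L}=n^{3L}$. A union bound over $D$ shows that the probability of stopping at such a tree by time $N$, after regular iterations, is at most $n^{2L}(1+N)n^{-3L}=o(1)$. □

### 3.2 Size Limits and Parsimony Pressure

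The first part of the next theorem applies to every mechanism in Definition 1. The second part is stronger for fixed limits, because selection then keeps many wrong variables in the tree. Recall $R$ from (1).

**Theorem 7.** *Let $m=O(\log n)$ and $s\le\mathrm{poly}(n)$.*

*(a) With any size-based bloat control, if $R(0)\to\infty$, then whp $\tau\ge n^{(1-o(1))R(0)}$.*

*(b) With a size limit $m\le T\le\infty$, with or without lexicographic parsimony pressure, if $R(T)\to\infty$, then whp $\tau\ge n^{(1-o(1))R(T)}$.*

*Proof.* Write $R$ for $R(0)$ in (a) and for $R(T)$ in (b). Set $r=\lfloor R-\sqrt R\rfloor$. Since $R\le m$, we have $r\le m-\sqrt m$. In (a) take $d_0=0$, and in (b) take
$$d_0=\max\left\{0,\ \min\left\{T,\ \left\lfloor\log\frac{s}{192\,m\log n}\right\rfloor\right\}\right\}.$$
In both cases $s2^{-d_0}\le\max\{4^{m-R},384m\}\log n$. Therefore
$$s2^{-d_0}4^{r-m}\le\max\left\{4^{-\sqrt R},\ 384m\,4^{-\sqrt m}\right\}\log n=o(\log n),$$
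and $A=n^{1-o(1)}$ in Lemma 6. Taking $N=\lfloor A^r/n\rfloor$ proves the theorem, provided that
$$\Pr(\sigma\le n^{2m},\ X_\sigma\text{ is thin})=o(1). \tag{6}$$

No tree is thin if $d_0=0$. Otherwise we are in case (b), and $s2^{-d_0}\ge192m\log n$. Suppose one of the two trees in a comparison has fewer distinct variables than the other, has fewer than $d_0$, and lacks at least three correct variables. By Lemma 4(a), it makes strictly more errors on the training set, except with probability $n^{-3m}$. Whp no exception occurs in the first $n^{2m}$ iterations, and we assume this.

Whp the first $L$ iterations use at most $3L$ sub-operations, draw no correct variable, draw no variable twice, and include at least $L/10>d_0$ single insertions. During these iterations $j=m$ and $k=d$. While $d<d_0\le T$, the value $d$ cannot fall, and every single insertion is accepted as a strict improvement. So $d$ reaches at least $d_0$ while $c_M=0$.

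Consider the first later time, up to $n^{2m}$, at which $d$ falls below $d_0$. The accepted offspring has $Z\le0$, so it lacks at most two correct variables. It has $c_M\ge m-2\ge r$ and $d<2L$, and is therefore advanced or degenerate. Hence the process stops before any thin tree occurs, which proves (6). □

Taking $T=\infty$ shows that lexicographic parsimony pressure alone needs at least $n^{(1-o(1))m}$ iterations when $m\to\infty$, for every polynomial $s$.

### 3.3 No Bloat Control

Without bloat control, the size of a large tree follows an unbiased random walk. The tree is then rarely small, and the exponent doubles.

**Theorem 8.** *Let $m\to\infty$, $m=O(\log n)$ and $s\le\mathrm{poly}(n)$. Without bloat control, whp $\tau\ge n^{(2-o(1))m}$.*

*Proof.* Use the parameters of Theorem 7(b) with $T=\infty$. Then $A^r=n^{(1-o(1))m}$ and (6) holds. We show that $H\le n^C\sqrt N$ for a constant $C$ and all $N\le n^{2m}$. Lemma 6 with $N=\lfloor A^{2r}n^{-2C-2}\rfloor$ then proves the theorem.

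Suppose the tree has size $k_0$ at some time before $\min\{\sigma,N\}$. We claim that, with conditional probability at least $p=n^{-O(1)}N^{-1/2}$, it never has this size again before $\min\{\sigma,N\}$. Given the claim, each size is visited at most $1/p$ times in expectation. No size exceeds $NL$, so
$$H\le\frac1p\sum_{k_0=0}^{NL}\frac1{k_0+1}\le n^C\sqrt N.$$

Before $\sigma$, an iteration whose parent is not small is either irregular, which stops the process, or accepts its offspring. While offspring are accepted and the tree is non-empty, the size after each sub-operation follows the lazy walk. For $k_0>K$, it suffices that the next sub-operation is an insertion and that the walk then stays above $k_0$ for $NL$ steps. This has probability $\Omega((NL)^{-1/2})$.

Now let $k_0\le K$ and $d_1=\lceil\log(sn)\rceil$. The tree is not advanced, so $j\ge1$, and inserting a new wrong variable has $\delta\le0$. With probability at least $(12e)^{-d_1}=n^{-O(1)}$, the next $d_1$ iterations are accepted single insertions of this kind. The tree then has size $k_1=k_0+d_1$ and $d\ge d_1$.

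From this tree, consider an auxiliary run that uses the same random choices but accepts every offspring. By the facts on the lazy walk and Markov's inequality, with probability at least $1/(4K+2)$ its size reaches $k_1+2K$ before $k_1-1$, within $O(K^2)$ sub-operations. The probability that a variable already in the tree is drawn in this period is $O(K^3/n)$. As long as none is, $k-d$ does not increase, so $d\ge d_1$. Each completed iteration then has $Z\ne0$ with probability at most $2s2^{-d_1}\le2/n$.

Hence, with probability $\Omega(1/K)$, the real run follows the auxiliary one up to a sub-operation that reaches size $k_1+2K$. The iteration in progress is irregular or has a parent with more than $K$ leaves. With conditional probability $\Omega((NL)^{-1/2})$, the walk stays at or above $k_1+2K$ for another $NL$ steps. The claim follows. □

## 4. Fixed Logarithmic Size Limits

We now show that Theorem 7(b) is tight for a plain limit $T=O(\log n)$. Mark one leaf for each correct variable in the tree, and call the other $k-m+j$ leaves *surplus*. We use three kinds of iteration, each consisting of one accepted sub-operation. All have $\delta\le0$, so Lemma 3(a) gives the stated probabilities for both algorithms.

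- A *filling step* is available if $j\ge1$ and $d<T$. It inserts a new variable if $k<T$, and otherwise substitutes one at a duplicate leaf. Its probability is at least $(T-d)/(12eT)$.
- A *gaining step* is available if $j\ge1$ and $m-j<T$. It inserts a missing correct variable if $k<T$, and otherwise substitutes one at a surplus leaf. It does not lower $d$. Its probability is at least $j(T-m+j)/(6enT)$, which is at least $j^2/(6enT)$ when $m\le T$.
- A *cleaning step* is available if $j=0$ and $k>m$. It deletes a surplus leaf, and has probability at least $(k-m)/(6eT)$.

**Theorem 9.** *With a size limit $T$, where $m\le T=O(\log n)$, RLS-GP and the $(1+1)$ GP satisfy $E[\tau]\le n^{\max\{R(T),0\}+O(1)}$.*

*Proof.* A product of distinct factors $i/T$ with $1\le i\le T$ is at least $T!/T^T\ge e^{-T}$. So an uninterrupted sequence of filling steps, or of cleaning steps, has probability at least $2^{-O(T)}=n^{-O(1)}$. Likewise, $i$ consecutive gaining steps have probability at least $n^{-i-O(1)}$.

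Let $J$ be the largest integer with $8\cdot2^{T+2J}\ln n\le s$, or $J=1$ if that integer is smaller than $1$. Then $m-J\le R(T)+3$.

Start from any tree. Perform filling steps until $d=T$ or $j\le1$, and then gaining steps until $j\le J$. This has probability at least $n^{-\max\{R(T),0\}-O(1)}$.

Suppose that now $j\ge2$, so that $d=T$. Call it a failure if an offspring as in Lemma 4(b) is accepted. Until a failure occurs or $j\le1$, we have $d=T$ and $j$ does not increase. Each such iteration fails with probability at most $n^{-2}$. Gaining steps end this period within $\sum_j6enT/j^2=O(nT)$ expected iterations. By Markov's inequality and a union bound, $j\le1$ is reached in $O(nT)$ iterations with probability at least $1/3$.

At most one gaining step, followed by cleaning steps, now gives an exact tree, with probability $n^{-O(1)}$. Thus every block of $O(nT)$ iterations succeeds with probability at least $n^{-\max\{R(T),0\}-O(1)}$, whatever its starting tree. □

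**Corollary 10.** *Let $m\to\infty$, $m\le T=O(\log n)$ and $s\le\mathrm{poly}(n)$. With size limit $T$, the expected runtime of either algorithm is polynomial if and only if $s=\Omega(2^T4^m\log n)$. If $s=o(2^T4^m\log n)$, then whp $\tau=n^{(1\pm o(1))R(T)}$.*

*Proof.* If $s=\Omega(2^T4^m\log n)$, then $R(T)$ is bounded above. Otherwise $R(T)\to\infty$ along a subsequence, and along the whole sequence if $s=o(2^T4^m\log n)$. Apply Theorems 7(b) and 9 and Markov's inequality. □

Substitution is essential for these upper bounds. Theorem 24 of Lissovoi and Oliveto (2019) is also stated for the strict variant RLS-GP\* with substitution switched off. That part of the statement does not hold.

**Observation 11.** *Let $c>0$ be constant, $T=\lfloor1.25c\log n\rfloor$, $s=\Omega(n^{5c+1})$ and $3\le m<c\log n$. Whp, RLS-GP\* with limit $T$ and without substitution has error above $n^{-c}$ for $e^{\Omega(n)}$ iterations.*

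*Proof.* Whp the first $T$ insertions draw distinct wrong variables. By Lemma 4(a), these insertions are accepted and all deletions are rejected, except with probability $e^{-\Omega(n)}$ per iteration. The limit blocks further insertions. So $j=m$, and the error is at least $2^{-m}>n^{-c}$. □

## 5. Optimal Training Set Sizes

We now ask how many rows are needed to reach error at most $\varepsilon$ on every conjunction in polynomial time. Throughout this section, $\varepsilon=o(1)$ and $1/\varepsilon\le\mathrm{poly}(n)$.

**Corollary 12.** *Let $m=\lceil\log(1/\varepsilon)\rceil-2$. Whp, RLS-GP and the $(1+1)$ GP need $n^{\omega(1)}$ iterations to reach error at most $\varepsilon$ in each of the following cases:*

*(a) no bloat control, or lexicographic parsimony pressure alone, and any polynomial $s$;*

*(b) any fixed size limit, with or without lexicographic parsimony pressure, and $s=o(\varepsilon^{-3}\log n)$;*

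*(c) any size-based bloat control, and $s=o(\varepsilon^{-2}\log n)$.*

*Proof.* Since $2^{-m-1}>\varepsilon$, only exact trees have error at most $\varepsilon$. A limit $T<m$ excludes them. In the remaining cases Theorem 7 applies. We have $R(\infty)=m\to\infty$ in (a), $R(T)\ge R(m)\to\infty$ in (b), and $R(0)\to\infty$ in (c). □

For the upper bounds we set
$$T=\lceil\log(3/\varepsilon)\rceil,$$
the length bound also used by Kanade et al. (2010). None of the settings below depends on $m$. We first deal with long targets.

**Lemma 13.** *Let $m\ge T$. A tree with error above $\varepsilon$ has $j\ge2$ and $d\le T-2$. With limit $T$ and $s\ge128\cdot2^T\ln n$, both algorithms whp reach error at most $\varepsilon$ within $n$ iterations, from any tree within the limit.*

*Proof.* If $j\le1$ or $d\ge T-1$, then (2) bounds the error by $3\cdot2^{-T}\le\varepsilon$. While $d\le T-2$, an offspring with $d'<d$ has $j'\ge m-d'\ge3$. By Lemma 4(a), it is accepted with probability at most $n^{-2}$, so whp this does not happen in $n$ iterations. Filling steps have probability $\Omega(1/T)$. The expected time until success or such an acceptance is therefore $O(T^2)$, and Markov's inequality completes the proof. □

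### 5.1 Fixed Size Limit

Suppose that $s\ge2\cdot8^T\ln n$, a bound of order $\varepsilon^{-3}\log n$. Call an iteration *inaccurate* if $|Z/s-\delta|\ge2^{-T-2}$. By (3) and $T\to\infty$, this has probability at most $n^{-2}$.

**Theorem 14.** *With size limit $T$ and $s\ge2\cdot8^T\ln n$, RLS-GP and the $(1+1)$ GP reach error at most $\varepsilon$ in $O(n\log(1/\varepsilon))$ expected iterations, for every $1\le m\le n$.*

*Proof.* For $m\ge T$, apply Lemma 13 repeatedly. Let $m<T$, and start from any tree. An iteration *fails* if it is inaccurate or accepts an offspring as in Lemma 4(b). Since $d+2j\le3T-2$, this has probability at most $2n^{-2}$. We follow the run until success or the first failure.

While $j\ge2$, the value $d$ does not fall. Filling steps raise it to $T$ in $O(T^2)$ expected iterations. After that $j$ does not rise, and gaining steps give $j\le1$ in $O(nT)$ expected iterations.

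While $j=1$, an offspring within the limit with $j'\ge2$ has $\delta\ge2^{-T-1}$, and is rejected. A gaining step occurs within $O(nT)$ expected iterations.

While $j=0$, the error is $2^{-m}-2^{-d}$. An offspring within the limit with $j'\ge1$ or $d'>d$ has $\delta\ge2^{-T}$, and is rejected. So the number of distinct wrong variables does not rise. In this last phase we also count it as a failure if a sub-operation draws a variable already in the tree. This has probability $O(T/n)$ per iteration. Without it, the excess of wrong leaves over distinct wrong variables does not rise either. The number of wrong leaves is thus non-increasing, and it falls with probability $\Omega(1/T)$ per iteration. The phase lasts $O(T^2)$ expected iterations.

An attempt therefore takes $O(nT)$ expected iterations and fails with probability $O(T^3/n)$. Starting a new attempt after each failure proves the theorem. □

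### 5.2 Linear Parsimony Pressure

Lexicographic parsimony pressure fails because it admits every wrong variable that brings a visible gain. A penalty of order $\varepsilon$ per leaf stops the growth earlier.

**Theorem 15.** *With no size limit, linear parsimony pressure of weight $\alpha=\frac34 2^{-T}$, and $s\ge2\cdot8^T\ln n$, RLS-GP whp reaches error at most $\varepsilon$ in $O(nT\log n)$ iterations, for every $1\le m\le n$.*

*Proof.* In an accurate iteration:

- an insertion is accepted if $\delta\le-2^{-T}$, and rejected if $\delta\ge-2^{-T-1}$;
- a deletion is accepted if $\delta\le0$, and rejected if $\delta\ge2^{-T}$;
- a substitution is rejected if $\delta\ge2^{-T-1}$.

Call an iteration a failure if it is inaccurate or, when $m<T$ and $d\le T$, if it accepts a substitution that raises $j$. By Lemma 4(c), a failure has probability $O(n^{-2})$. By Markov's inequality and a union bound, it suffices to show that the expected time until success or failure is $O(nT)$.

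Let $m\ge T$. While the error exceeds $\varepsilon$, we have $j\ge2$ and $d\le T-2$. By Proposition 2, every sub-operation that lowers $d$ is rejected, and every insertion of a new variable is accepted. The expected time is $O(T)$.

Let $m<T$. As long as $d\le T$, the value $j$ cannot rise, since deleting the last copy of a correct variable has $\delta\ge2^{-T}$. We check that $d\le T$ is maintained.

- While $j\ge2$, we have $k=d\le T$. Indeed, insertions of variables already present are rejected, as are all insertions at $d=T$ and all substitutions that lower $d$.
- While $j=1$, we have $k\le T$. The only insertion that can be accepted is that of the missing variable, and only if $d<T$.
- When $j$ reaches $0$, we have $k\le T+1$ and $d\le T$. From then on, all insertions and all substitutions that raise $d$ are rejected.

For $k<T$, inserting a missing variable has $\delta\le-2^{-T}$ and is accepted. For $k=T$, substitutions are unaffected by the penalty. So each iteration with $j\ge1$ is a gaining step or a failure with probability $\Omega(j^2/(nT))$. Hence $j=0$ is reached in $O(nT)$ expected iterations. Cleaning steps finish in a further $O(T^2)$. □

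### 5.3 Growing Size Limit

A fixed limit admits about $\log(1/\varepsilon)$ wrong variables before the first correct one is found. They cost a factor of order $1/\varepsilon$ in the training set size, which a slowly growing limit avoids. Limits that change during the run were proposed by Silva and Almeida (2003), whose rule is driven by fitness. A fixed schedule suffices here.

Let $P=\lceil12e\,nT\ln n\rceil$. For $i=1,\dots,T-1$, *stage $i$* lasts $P$ iterations and uses limit $i$. Afterwards the limit is $T$.

**Theorem 16.** *With this growing limit and $s\ge2\cdot4^T\ln n$, a bound of order $\varepsilon^{-2}\log n$, RLS-GP whp reaches error at most $\varepsilon$ in $O(nT^2\log n)$ iterations, for every $1\le m\le n$.*

*Proof.* For $m\ge T$, apply Lemma 13 once the limit is $T$.

For $m<T$, we show by induction that stage $i\le m$ ends with $i$ distinct correct variables. While the tree holds at least $i-1$ of them in stage $i$,
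$$d+2j\le i+2(m-i+1)\le2T-1.$$
By Lemma 4(c), an iteration loses a correct variable with probability at most $n^{-2}$. While the tree holds exactly $i-1$, a gaining step for limit $i$ has probability at least $1/(6enT)$. The stage thus fails with probability at most $Pn^{-2}+n^{-2}$.

Whp the first $m$ stages all succeed. The tree then has $m$ distinct correct variables on at most $m$ leaves, so it is exact. □

## 6. Conclusion

On $\mathrm{AND}_{n,m}$ with dynamic training sets, controlling the tree size is a condition for polynomial runtime. The harmful leaves are those that improve fitness slightly while hiding the difference between correct and wrong variables. Breaking ties by size does not exclude them, whereas a suitable limit or penalty does. Table 1 summarises the consequences.

| Bloat control | Superpolynomial time, both algorithms (Cor. 12) | Sufficient training set size |
|---|---|---|
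| None | every polynomial $s$ | no polynomial size |
| Lexicographic parsimony alone | every polynomial $s$ | no polynomial size |
| Fixed limit | $s=o(\varepsilon^{-3}\log n)$ | $O(\varepsilon^{-3}\log n)$, both algorithms (Th. 14) |
| Linear parsimony | $s=o(\varepsilon^{-2}\log n)$ | $O(\varepsilon^{-3}\log n)$, RLS-GP (Th. 15) |
| Best size-based mechanism | $s=o(\varepsilon^{-2}\log n)$ | $O(\varepsilon^{-2}\log n)$, RLS-GP (Th. 16) |

*Table 1: Rows per iteration needed to reach error $\varepsilon$ on all conjunctions in polynomial time, for $\varepsilon=o(1)$ and $1/\varepsilon\le\mathrm{poly}(n)$.*

Several questions remain. We have no upper bound matching Theorem 8, and the bounds for linear parsimony pressure differ by a factor of $1/\varepsilon$. Theorems 15 and 16 are proved for RLS-GP only. Finally, Definition 1 does not cover strict selection, selection tolerances or populations, and it would be interesting to know whether any of these permits smaller training sets.
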